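# Splitting a Predetermined Ordering: Cluster Overhead and Nagata Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** A spacefilling curve orders a space before any data are seen, and a data set can then be clustered by splitting it into intervals. We determine the metric spaces in which such a method can be made to work for the min-diameter objective. Let $m(X)$ be the least integer $m$ for which some ordering of $X$ lets every finite subset, for every $k$, be split into at most $mk$ intervals with diameters within a constant factor of the optimum for $k$ clusters. We prove that $\dim X\le m(X)\le \dim X+1$ for every metric space, where $\dim$ is the Nagata dimension. The upper bound comes from a known construction, and the lower bound is our main contribution. We also prove that $m(\mathbb R^D)=D+1$ for $D\ge2$. Finally, an ordering with such a guarantee for $k=2$ alone has one for all $k$, up to factors of inverse-Ackermann type in the number of intervals and in the diameter.

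**Keywords:** Vertex ordering; Restricted partition; Diameter criterion; Spacefilling curve; Nagata dimension; Davenport-Schinzel sequence.

## 1. Introduction

Let $(X,d)$ be a metric space with a total ordering $\prec$. A *data set* is a finite set of vertices $V\subseteq X$. An *interval* of $V$ is a subset that contains every vertex of $V$ lying between two of its members. We compare two quantities:

- $\mathrm{opt}_k(V)$, the least possible maximum cluster diameter in a partition of $V$ into at most $k$ clusters.
- $\mathrm{rp}_k(V)$, the same minimum over *restricted partitions*, whose clusters must be intervals of $V$.

Alpert and Kahng (1997) showed how to compute optimal restricted partitions by dynamic programming. The quality of the result depends on the ordering, and they left open what makes an ordering good and which construction suits which kind of data. On uniformly random data their best results came from a spacefilling curve. That ordering is *predetermined*: it is fixed on the whole space, independently of the data.

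A predetermined ordering may cut through a natural cluster, so we allow it extra intervals. We study two conditions, where $m\ge1$ and $s\ge2$ are integers and $\lambda\ge1$.

> **Condition 1:** $\mathrm{rp}_{mk}(V)\le\lambda\,\mathrm{opt}_k(V)$ for every data set $V$ and every $k$.
>
> **Condition 2:** $\mathrm{rp}_{s}(V)\le\lambda\,\mathrm{opt}_2(V)$ for every data set $V$.

The *overhead* $m(X)$ is the least integer $m$ such that some ordering of $X$ satisfies Condition 1 for some $\lambda$. The *Nagata dimension* (or Assouad-Nagata dimension) $\dim X$ is the least $D$ for which there is a constant $c$ with the following property. For every $r>0$, the space has a partition into sets of diameter at most $cr$ such that each set of diameter at most $r$ meets at most $D+1$ of them. Either number may be infinite.

Orderings chosen after seeing the data need no overhead. One can list the leaves of a hierarchy that is near-optimal at every level (Dasgupta and Long 2005; Arutyunova and Röglin 2022). Predetermined orderings have been studied mainly for the traveling salesman problem (Platzman and Bartholdi 1989; Jia, Lin, Noubir, Rajaraman, and Sundaram 2005).

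The closest work is that of Erschler and Mitrofanov (2023). They construct good orderings on all spaces of finite Nagata dimension, and ask whether good orderings characterize these spaces. Their notion of goodness, finite "order breakpoint," is equivalent to Condition 2. They rule out such orderings for expanders and for spaces containing large cubes of every dimension. Mitrofanov (2022) proves a topological analogue for compact spaces. Haverkort (2011) studies the number of curve fragments needed to cover a disk, and shows that three is optimal for planar curves based on recursive tilings by topological disks.

We prove the following results.

- **General metric spaces:** $\dim X\le m(X)\le\dim X+1$ (Theorem 1). Thus $X$ has an ordering satisfying Condition 1 if and only if its Nagata dimension is finite. No doubling, compactness or connectedness assumption is made.
- **Euclidean space:** $m(\mathbb R^D)=D+1$ for every $D\ge2$ (Theorem 2). The lower bound applies to all orderings, whether or not they come from a curve.
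- **A criterion for orderings:** Condition 2 implies the inequality of Condition 1 with $m$ and $\lambda$ replaced by functions of $k$ of inverse-Ackermann type (Theorem 3). It does not imply Condition 1 for the same ordering (Remark 3).

Theorem 1 gives a characterization of the kind sought by Erschler and Mitrofanov, with $k$ clusters in place of two. Their question as posed is not settled here.

Section 2 reviews the known construction. Section 3 proves the converse, Section 4 treats Euclidean space, and Section 5 treats Condition 2. We close in Section 6.

## 2. Review of Predetermined Orderings

We write $B(x,r)$ for a closed ball. We use *compactness* in the following standard sense. Suppose that an ordering of $X$, or a labeling of $X$ from a fixed finite set, must obey constraints that each involve finitely many points. If the constraints can be met on every finite subset, then they can be met on $X$.

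**Hierarchical Orderings**

The next construction is essentially that of Jia et al. (2005) and Erschler and Mitrofanov (2023). We include it to record its effect on min-diameter.

**Remark 1:** $m(X)\le\dim X+1$.

**Proof:** Let $\dim X=D$ with constant $c$, and put $q=3c+2$. We obtain $\lambda=q^2$, so by compactness we may assume that $X$ is finite. Let $r_j=q^jr_0$, where $r_0>0$ is smaller than every nonzero distance.

Let $P_0$ be the partition into singletons. To form $P_j$, choose a representative of each cell of $P_{j-1}$. Merge the cells whose representatives lie in the same set of the Nagata partition for $r=3r_j$. By induction, cells of $P_j$ have diameter at most $3cr_j+2r_j=r_{j+1}$. A set of diameter at most $r_j$ meets cells of $P_{j-1}$ whose representatives are within $3r_j$ of each other, so it meets at most $D+1$ cells of $P_j$.

The partitions are nested, so we can order $X$ to make every cell an interval. If $\mathrm{opt}_k(V)>0$, choose $j\ge1$ with $r_{j-1}<\mathrm{opt}_k(V)\le r_j$. Then $P_j$ splits $V$ into at most $(D+1)k$ intervals of diameter at most $q^2\,\mathrm{opt}_k(V)$. If $\mathrm{opt}_k(V)=0$, use singletons. ■

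The Nagata dimension is $D$ for $\mathbb R^D$, at most 1 for trees, and finite for doubling spaces (Lang and Schlichenmaier 2005). It is at most 2 for planar graphs (Jørgensen and Lang 2022).

**Snakes**

Following Erschler and Mitrofanov, we think of an increasing sequence that alternates between two small sets as a *snake*. Finite order breakpoint means that snakes with some fixed number of terms have diameter bounded by a constant times the diameters of those sets.

**Remark 2:** Under Condition 2, every sequence $x_0\prec\dots\prec x_s$ with $d(x_i,x_{i+2})\le\rho$ for all $i$ has diameter at most $\mu\rho$, where $\mu=2\lambda s$. Conversely, this property for any $\mu$ implies Condition 2 with $\lambda=\mu+2$.

**Proof:** The even terms and the odd terms each have diameter at most $s\rho/2$. A split into $s$ intervals keeps two consecutive terms together, so these are within $\lambda s\rho/2$. The whole sequence therefore has diameter at most $\lambda s\rho/2+s\rho\le\mu\rho$.

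Conversely, let $V$ consist of two clusters of diameter at most $\rho$. Either they form at most $s$ runs in the ordering, or they contain such a sequence and $\operatorname{diam}V\le(\mu+2)\rho$. ■

## 3. Recovering the Dimension from an Ordering

**Theorem 1:** *Every metric space satisfies $\dim X\le m(X)\le\dim X+1$. If an ordering satisfies Condition 1, then $\dim X\le m$ with a constant $c$ depending only on $m$ and $\lambda$.*

There are two obstacles to the lower bound. Condition 1 bounds only a total number of intervals, while dimension requires a bound at every location. Moreover, the intervals depend on the data set, and an interval of small diameter may skip over points of $X$ that are arbitrarily far away.

Fix an ordering satisfying Condition 1. We first show that every data set has one vertex whose neighborhood lies in $m$ small intervals. Removing such vertices one at a time produces a noncrossing family of sets, from which we build the partition.

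### 3.1 Eliminating a Vertex

**Lemma 1:** *There is a constant $K=K(m,\lambda)$ with the following property. For every $R>0$, every nonempty data set $S$ has a vertex $x$ such that $S\cap B(x,R)$ is covered by at most $m$ disjoint intervals of $S$, each contained in $B(x,KR)$.*

**Proof:** Scale so that $R=1$. Choose an integer $t$ with $(1+1/m)^t>2m$, and put
$$\rho_j=(6\lambda)^j,\qquad M=2\lambda\rho_t,\qquad K=2M+1.$$
Suppose that no vertex qualifies. Then for each $x\in S$, the ball $B(x,1)$ meets at least $m+1$ maximal intervals of $S$ contained in $B(x,K)$. Hence $S$ contains vertices
$$a_0\prec b_1\prec a_1\prec\dots\prec b_m\prec a_m,\qquad d(x,a_i)\le1,\quad d(x,b_i)>K. \tag{1}$$

Split $S$ greedily from left to right into intervals $J_1,\dots,J_N$ of diameter at most $M$, making each as long as possible. Let $f_i$ be the first vertex of $J_i$. For $i<N$, choose $u_i\in J_i$ with $d(u_i,f_{i+1})>M$. Let $S'$ consist of all the $f_i$ and $u_i$, so $|S'|\le2N$.

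Let $p_j$ be the largest size of a subset of $S'$ with pairwise distances greater than $\rho_j$. Then $p_j$ balls of radius $\rho_j$ cover $S'$. By Condition 1, $S'$ splits into at most $mp_t$ intervals of diameter at most $M$. Such a split has a cut between $u_i$ and $f_{i+1}$ for each $i<N$, and these cuts are distinct. Thus
$$N\le mp_t. \tag{2}$$

Now let $W$ be the set of vertices of $S$ within distance 1 of $S'$, and let $j<t$. Since $\mathrm{opt}_{p_j}(W)\le2\rho_j+2\le4\rho_j$, we can split $W$ into at most $mp_j$ intervals of diameter at most $4\lambda\rho_j\le M$.

Take $x\in S'$ and its sequence (1). Let $J$ be the greedy interval containing $b_i$. Every vertex of $J$ is at distance greater than $K-M-1=M$ from both $a_{i-1}$ and $a_i$. So $J$ lies strictly between them, and its first vertex, which belongs to $W$, forces them into different intervals of the split of $W$. Hence $B(x,1)$ meets at least $m+1$ of these intervals.

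If two vertices of $S'$ are more than $\rho_{j+1}\ge4\lambda\rho_j+2$ apart, their unit balls meet no common interval. It follows that $(m+1)p_{j+1}\le mp_j$. Together with (2) and $p_0\le2N$, this gives the contradiction
$$N\le m\left(\frac m{m+1}\right)^{t}2N<N.\qquad ■$$

### 3.2 A Noncrossing Family

Fix a data set $V$ of $n$ vertices and a radius $R$. Put $V_n=V$, and obtain $V_{i-1}$ from $V_i$ by deleting a vertex $x_i$ given by Lemma 1. A *piece* is a nonempty interval of some $V_i$ with diameter at most $2KR$. A *region* is the union of a family of pieces whose intersection graph is connected. Two sets *cross* if there are vertices $a\prec b\prec a'\prec b'$ with $a,a'$ in one set and $b,b'$ in the other.

**Lemma 2:**

*(a) Every $A\subseteq V$ of diameter at most $R$ splits into at most $m$ intervals of $A$, each contained in a piece.*

*(b) Two regions that cross have a common vertex.*

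**Proof:** For (a), let $x_i$ be the first vertex of $A$ to be deleted. Then $A\subseteq V_i\cap B(x_i,R)$, and we intersect $A$ with the intervals of Lemma 1.

For (b), first take crossing pieces $P$ and $P'$, which are intervals of $V_i$ and $V_j$ with $i\le j$. Some vertex of $P$ lies between two vertices of $P'$. It belongs to $V_j$, and hence to $P'$.

Now suppose that $A$ and $B$ are disjoint regions with $a\prec b\prec a'\prec b'$, where $a,a'\in A$ and $b,b'\in B$. By connectedness, some piece in $A$ has a vertex $u$ between $b$ and $b'$ and a vertex $u'$ not between them. Exactly one of $b,b'$ lies between $u$ and $u'$. So some piece in $B$ has one vertex between $u$ and $u'$ and another not between them. These two pieces cross and are disjoint, a contradiction. ■

The next lemma says that regions behave like connected subsets of a one-dimensional space. Its proof adapts a breadth-first layering argument of Fujiwara and Papasoglu (2021).

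**Lemma 3:** *Given $\Delta>0$, let $G$ be the graph on $V$ that joins two vertices when they lie in a common region of diameter at most $\Delta$. Then $V$ has a 2-coloring in which every monochromatic connected subgraph of $G$ has diameter at most $21\Delta$ in the metric $d$.*

**Proof:** Work in one component of $G$, and let $o$ be its first vertex in the ordering. The *level* of a vertex is its graph distance from $o$. Color by the parity of the level. A monochromatic connected set $C$ lies in a single level $i$. We show that any two of its vertices are within 21 steps in $G$. This is clear if $i\le2$, so let $i\ge3$.

For each edge of $G$, fix a region of diameter at most $\Delta$ containing its endpoints. This region is a clique of $G$. The *trace* of a path is the union of the regions of its edges, and is itself a region. For $v\ne o$, let $T_v$ be the trace of a shortest path from $o$ to $v$. No vertex of $T_v$ has a higher level than $v$.

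Let $a$ and $c$ be the first and last vertices of $C$, and let $b$ be any other vertex of $C$. Follow a shortest path from $b$ toward $o$ for two steps, ending at $z\ne o$. Let $P$ be the trace of these two steps. All its vertices are within two steps of $b$.

If $a\prec z\prec c$, then $T_z$ crosses the trace of a path from $a$ to $c$ inside $C$. The first has levels at most $i-2$ and the second has levels at least $i-1$, contrary to Lemma 2(b). Therefore
$$o\prec z\prec a\prec b\qquad\text{or}\qquad o\prec b\prec c\prec z.$$
So $P$ crosses $T_a$ or $T_c$, and shares a vertex $y$ with it. Since $y$ has level at least $i-2$, it lies in the region of one of the last three edges of that shortest path. It is thus within three steps of $a$ or $c$.

Every vertex of $C$ is therefore within five steps of $a$ or $c$. Since $C$ is connected, $a$ and $c$ are within 11 steps of each other, and the bound 21 follows. ■

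### 3.3 Constructing the Partition

An *$r$-chain* is a sequence whose consecutive terms are at distance at most $r$. We seek a coloring with $m+1$ colors whose monochromatic $r$-chains have diameter $O(r)$.

The count is suggested by Hurewicz's theorem that a closed $m$-to-one map raises dimension by at most $m-1$; see Miyata and Virk (2013) for large-scale versions. Covering every point twice is a classical device, used for Nagata dimension by Brodskiy, Dydak, Levin, and Mitra (2008). Put
$$\sigma=\frac R{4m+4},\qquad F(E)=21(E+R+4KR)+R.$$

**Lemma 4:** *There are sets $Y_0,\dots,Y_m\subseteq V$ such that every vertex lies in at least two of them and the following holds. For each $j$ and each $E>0$, the set $Y_j$ has a red-blue coloring in which a monochromatic sequence has diameter at most $F(E)$ whenever each two consecutive terms are joined by a $\sigma$-chain in $Y_j$ of diameter at most $E$.*

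**Proof:** Take all balls in $V$, and let $\mathrm{first}(y,u)$ be the first vertex of $B(y,u)$. By Lemma 2(a), split $B(y,R/2)$ into at most $m$ intervals, each contained in a piece. As $u$ increases from 0 to $R/2=(2m+2)\sigma$, the vertex $\mathrm{first}(y,u)$ can only move backward. It therefore changes interval at most $m-1$ times.

Put $y$ in $Y_j$ if $\mathrm{first}(y,2j\sigma)$ and $\mathrm{first}(y,(2j+2)\sigma)$ lie in the same interval. This holds for at least two of the $m+1$ values of $j$.

Fix $j$, and let $\phi(y)=\mathrm{first}(y,(2j+1)\sigma)$. If $y\in Y_j$ and $d(y,y')\le\sigma$, then
$$B(y,2j\sigma)\subseteq B(y',(2j+1)\sigma)\subseteq B(y,(2j+2)\sigma).$$
So $\phi(y)$ and $\phi(y')$ lie in the same interval of $B(y,R/2)$, and hence in a common piece.

The map $\phi$ moves each vertex by at most $R/2$. It therefore sends a $\sigma$-chain in $Y_j$ of diameter at most $E$ into a region of diameter at most $\Delta=E+R+4KR$. Apply Lemma 3 with this $\Delta$, and give $y$ the color of $\phi(y)$. The image of a sequence as in the statement has diameter at most $21\Delta$, so the sequence has diameter at most $21\Delta+R$. ■

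**Proof of Theorem 1:** The upper bound is Remark 1. For the lower bound, put $\sigma_j=\sigma/3^j$. Given $r>0$, choose $R$ so that $\sigma_{m+1}=r$. Define $E_0=0$ and $E_{j+1}=F(E_j+2\sigma)$. We construct disjoint sets $Z_j\subseteq Y_j$ for $j=0,\dots,m$, and write $U_j=Z_0\cup\dots\cup Z_{j-1}$.

*Inductive Hypothesis:* Every $\sigma_j$-chain in $U_j$ has diameter at most $E_j$.

*Basis:* $U_0$ is empty.

*Induction:* Let $N_j$ be the set of vertices within distance $\sigma_{j+1}$ of $U_j$. Replacing each term of a $\sigma_{j+1}$-chain in $N_j$ by a nearest vertex of $U_j$ gives a $\sigma_j$-chain. So the original chain has diameter at most $E_j+2\sigma_{j+1}$.

Color $Y_j$ by Lemma 4 with $E=E_j+2\sigma$, and let $Z_j$ be the set of red vertices outside $N_j$. A $\sigma_{j+1}$-chain in $U_{j+1}$ stays in $U_j$ or stays in $Z_j$. In either case its diameter is at most $E_{j+1}$. This completes the induction.

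Next consider a $\sigma_{j+1}$-chain in $Y_j\setminus Z_j$. Its red terms all lie in $N_j$. Successive blue terms are therefore joined by subchains of diameter at most $E_j+4\sigma_{j+1}\le E$. By Lemma 4, the blue terms have diameter at most $E_{j+1}$. Either every term is within $E$ of a blue term, or the whole chain lies in $N_j$. So the chain has diameter at most $E_{j+1}+2E\le3E_{m+1}$.

Each vertex lies in at least two sets $Y_j$ and at most one set $Z_j$. Give it a color $j$ for which it lies in $Y_j\setminus Z_j$. Every monochromatic $r$-chain now has diameter at most $3E_{m+1}=cr$, where $c$ depends only on $m$ and $\lambda$.

Since $V$ was arbitrary, compactness gives such a coloring of $X$. Partition each color class into its $r$-chain components. These have diameter at most $cr$, and a set of diameter at most $r$ meets at most one component of each color. Hence $\dim X\le m$. ■

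## 4. Euclidean Instances

On the line, the usual ordering gives optimal partitions, so $m(\mathbb R)=1=\dim\mathbb R$. In higher dimensions the other value permitted by Theorem 1 occurs. Thus neither of its inequalities can be improved in general.

**Theorem 2:** *For $D\ge2$, $m(\mathbb R^D)=D+1$.*

**Proof:** By Remark 1 it suffices to rule out Condition 1 with $m=D$. Suppose that it holds. Let $\Omega=[-1,1]^D$ and $\delta=1/(10D)$. Cover $\Omega$ by $k$ sets of diameter at most $\delta/\lambda$. Every finite subset of $\Omega$ splits into at most $Dk$ intervals of diameter at most $\delta$, and by compactness so does $\Omega$.

Call the nonempty intervals $I_1,\dots,I_N$. The *labels* of $x\in\Omega$ form the set $T(x)=\{i: x\in\overline{I_i}\}$. Points with a common label are within $\delta$ of each other. For a nonempty finite $A\subseteq\Omega$, put
$$g(A)=\sum_{x\in A}\bigl(|T(x)|-D\bigr)-\Bigl|\bigcup_{x\in A}T(x)\Bigr|.$$

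*Step 1: Condition 1 forces $g(A)\le-1$.* For each $x\in A$ and $i\in T(x)$, pick a vertex of $I_i$ within $\varepsilon$ of $x$. The resulting data set splits into at most $D|A|$ intervals of diameter at most $2\lambda\varepsilon$. For small $\varepsilon$, no interval contains vertices picked for different points of $A$. If $n_i\ge1$ vertices were picked in $I_i$, there are therefore $n_i-1$ cuts among them. Thus $\sum(n_i-1)\le D|A|-1$, which is the claim.

*Step 2: Choosing $A$.* Consider the simplicial complex whose simplices are the subsets of the sets $T(x)$. In this proof, chains are simplicial chains modulo 2.

Fix $a_i\in I_i$, and choose $p$ with $|p|\le\delta$ outside the affine hull of every set of at most $D$ of the $a_i$. A $D$-simplex *covers* $p$ if $p$ is in the convex hull of its points $a_i$. In a chain with zero boundary, an even number of simplices cover $p$. Call a $D$-chain $Z$ *admissible* if

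- an odd number of its simplices cover $p$, and
- $I_i$ meets the boundary of $\Omega$ for every label $i$ occurring in $\partial Z$.

To obtain an admissible chain, triangulate $\Omega$ and label each vertex by the interval containing it. If the triangulation is fine enough, the labels of each simplex lie in some $T(x)$, by the Lebesgue number lemma. Take the image of the fundamental chain. The second requirement is immediate. The first holds because the piecewise linear map sending each vertex labeled $i$ to $a_i$ moves points by at most $\delta$, and so has degree one at $p$.

Let $Z$ be admissible with the fewest simplices. No nonempty subchain has zero boundary, since it could be removed. Also, $Z$ is connected through shared $(D-1)$-faces, since otherwise one of its components would be admissible.

For each simplex of $Z$, choose a *witness* $x$ such that $T(x)$ contains it. Let $A$ be the set of witnesses, and let $Z_x$ be the sum of the simplices with witness $x$. Then $\partial Z_x\ne0$ for every $x\in A$.

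*Step 3: $g(A)\ge0$.* Join two witnesses if they share at least $D$ labels. This graph is connected, so we can list $A$ with each point after the first joined to an earlier one. The first point alone has $g=-D$. Appending $x$ changes $g$ by the number of its labels already seen, minus $D$. This change is nonnegative. Call $x$ a *gain* if it is positive. It suffices to find $D$ gains.

Let $y\in A$ satisfy $|y|<1-\delta$, and let $v$ be a label occurring in $\partial Z_y$. The interval $I_v$ misses the boundary of $\Omega$, so $v$ does not occur in $\partial Z$. Let $x$ be the last witness for which $v$ occurs in $\partial Z_x$.

Since $\partial\partial Z_x=0$ and $D\ge2$, at least two faces of $\partial Z_x$ contain $v$. Each must cancel against $\partial Z_{x'}$ for some other witness $x'$, which is earlier by the choice of $x$. The two faces together have at least $D+1$ labels. So $x$ is a gain, and $|x-y|\le\delta$.

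The witness of a simplex covering $p$ has norm at most $2\delta$. Since $\partial Z\ne0$, some witness has norm at least $1-\delta$. Joined witnesses are within $\delta$, so for each $j=1,\dots,D$ there is a witness $y_j$ with
$$6j\delta<|y_j|\le(6j+1)\delta<1-\delta.$$
The gains near these points are distinct. Hence $g(A)\ge0$, contradicting Step 1. ■

## 5. A Two-Cluster Criterion for Orderings

Alpert and Kahng suggested informally that a good ordering should avoid repeatedly leaving and re-entering a cluster. Condition 2 asks this only of data sets with two clusters. We show that it nearly suffices for all $k$.

Define a version of Ackermann's function by
$$a_0(t)=a_j(1)=2,\qquad a_j(t)=a_j(t-1)\cdot a_{j-1}\bigl(a_j(t-1)\bigr)\quad(j\ge1,\ t\ge2).$$
Then $a_1(t)=2^t$, and $a_2(t)$ is at least a tower of $t$ twos. Let $\alpha(k)=\min\{j\ge1: a_j(3)\ge k\}$.

**Theorem 3:** *Suppose that an ordering of a metric space satisfies Condition 2. For every $k$, every data set $V$ can be split*

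*(a) into $O\bigl(k(1+\log^*k)^{2s}\bigr)$ intervals of diameter $O(\mathrm{opt}_k(V))$, and*

*(b) into at most $k\beta(k)$ intervals of diameter at most $\beta(k)\,\mathrm{opt}_k(V)$, where $\beta(k)=2^{O(\alpha(k)^{s-1})}$.*

*The implied constants depend only on $s$ and $\lambda$.*

Bounds for Davenport-Schinzel sequences do not apply directly, because nearby clusters may alternate arbitrarily often. We adapt the recursion of Hart and Sharir (1986) and Sharir (1987), parametrized as in Pettie (2015), and change the distance scale as it proceeds.

Let $\mu$ be as in Remark 2. An ordered set $W$ has *type $h$* if, for all $\rho\ge1$, every sequence $x_0\prec\dots\prec x_h$ in $W$ with $d(x_i,x_{i+2})\le\rho$ has diameter at most $\mu\rho$. Every data set has type $s$, and a set of type 1 has diameter at most $\mu$. Type is preserved by taking subsets and by dividing $d$ by a number at least 1.

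Suppose that $W$ has type $h\ge2$, and that each vertex of $W'\subseteq W$ is within 1 of a vertex of $W$ preceding all of $W'$. Then $W'$ has type $h-1$, because any sequence $x_1\prec\dots\prec x_h$ in $W'$ can be extended by a vertex $x_0$ within 1 of $x_2$. The same holds with "following" in place of "preceding."

Fix an integer $\Lambda\ge\max(2\mu,2^{s+2})$, and put $Q_{h,j}=\Lambda^{\binom{h-1+j}{j}}$.

**Lemma 5:** *Let $W$ be a finite set of type $h\le s$, partitioned into $k$ classes of diameter at most 1. Let it also be split into $b\le a_j(t)^s$ possibly empty intervals, called blocks, such that distinct vertices of a block are more than $Q_{h,j}/2$ apart. Then*
$$|W|\le \tfrac14\,Q_{h,j}\,(k+t^hb).$$

**Proof:** We use lexicographic induction on $(h,j,t)$.

*Basis:* If $h=1$, each block has at most one vertex. If $j=0$ or $t=1$, there are at most $2^s$ blocks, each with at most one vertex per class. The bound holds in both cases.

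*Induction:* Write $Q'=Q_{h-1,j}$, $Q''=Q_{h,j-1}$ and $Q=Q_{h,j}=Q'Q''$. Let $w=a_j(t-1)$. If $b\le w^s$, use the case $t-1$. Otherwise, group consecutive blocks into $b'=\lceil b/w^s\rceil$ *superblocks* of at most $w^s$ blocks each. Then $b'\le a_{j-1}(w)^s$ and $w^hb'\le2b$.

Call a class *global* if it meets more than one superblock, and let $k^*$ be the number of global classes. We count three kinds of vertices.

1. *Vertices of nonglobal classes.* The case $(h,j,t-1)$, applied in each superblock, bounds their number by $\frac Q4\bigl(k-k^*+(t-1)^hb\bigr)$.

2. *Vertices of a global class in the first superblock that it meets.* Within each superblock these have type $h-1$. The case $(h-1,j,t-1)$ bounds their total number by $\frac{Q'}4(k^*+t^{h-1}b)$.

3. *The remaining vertices.* Those in superblock $i$ form a set $W_i$ of type $h-1$. Choose a maximal $H_i\subseteq W_i$ with pairwise distances greater than $Q''/2$. Using the superblocks as blocks, the case $(h,j-1,w)$ gives $\sum|H_i|\le\frac{Q''}4(k^*+2b)$. By maximality, $W_i$ has a partition into $|H_i|$ classes of diameter at most $Q''$. Divide distances by $Q''$ and apply the case $(h-1,j,t-1)$. This gives $\sum|W_i|\le\frac{Q'}4\bigl(\sum|H_i|+t^{h-1}b\bigr)$.

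Since $Q''\ge4$, the last two kinds together number at most $\frac Q4(k^*+t^{h-1}b)$. The lemma follows from $(t-1)^h+t^{h-1}\le t^h$. ■

**Proof of Theorem 3:** We may assume that $\mathrm{opt}_k(V)>0$, and scale it to 1. Choose $j,t$ with $a_j(t)\ge k$, and put $Q=Q_{s,j}$ and $q=Qt^s$. Split $V$ greedily into $N$ intervals of diameter at most $\mu Q$. We claim that
$$N\le k(sq^2+2).$$

As in Lemma 1, the split gives $N-1$ pairs $(u_i,f_{i+1})$, each at distance greater than $\mu Q$, with $u_i\prec f_{i+1}\preceq u_{i+1}$. If the claim fails, take $k$ consecutive groups of $sq^2+2$ pairs and discard the last pair of each. The groups then occupy disjoint intervals.

Each group has $q$ endpoints with pairwise distances greater than $Q/2$. Otherwise its endpoints could be partitioned into at most $q$ sets of diameter at most $Q$. Then $s+1$ of its pairs would start in one common set and end in another. They would form an alternating sequence contradicting type $s$ with $\rho=Q$.

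These endpoints form $k$ blocks of $q$ vertices each. Lemma 5 gives $qk\le\frac Q4(k+t^sk)\le qk/2$, a contradiction. This proves the claim.

For (a), take $j=2$ and the least admissible $t$. For (b), take $t=3$ and $j=\alpha(k)$. ■

**Remark 3:** There is an ordered ultrametric space that satisfies Condition 2 but requires $\Omega(k\alpha(k))$ intervals for any constant performance ratio.

**Proof:** Hart and Sharir (1986) construct sequences of length $\Omega(k\alpha(k))$ on $k$ symbols, with no equal adjacent terms and no subsequence $ababa$. Concatenate one such sequence for each $k$, using disjoint alphabets, and let $X$ be the ordered set of positions. Distinct positions are at distance $2^{-k}$ if they carry the same symbol of the $k$-th sequence, and at distance 1 otherwise.

Two symbols form at most four runs, so Condition 2 holds with $s=4$ and $\lambda=1$. The $k$-th sequence has $\mathrm{opt}_k\le2^{-k}$, but each of its intervals of diameter less than 1 is a single position. ■

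## 6. Conclusion

A metric space has a predetermined ordering that gives constant-factor min-diameter partitions with $O(k)$ intervals exactly when its Nagata dimension is finite. The least integer overhead is the dimension or one more, and it is $D+1$ in $\mathbb R^D$ for $D\ge2$. The dynamic programming algorithm of Alpert and Kahng inherits these guarantees when it is given the ordering of Remark 1 and the stated number of intervals.

Two questions remain. We do not know whether $m(X)=\dim X+1$ whenever $\dim X\ge2$. We also do not know whether Condition 2 alone forces finite Nagata dimension, as Erschler and Mitrofanov ask. By Theorem 1, this is equivalent to asking whether every space with an ordering satisfying Condition 2 has one satisfying Condition 1. Remark 3 shows that the ordering may have to change.
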